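# Selection of Stochastic Approximation Limits by Chaos Expansion When the Zeros Are Not Unique

Claude

*Autonomous unpublished manuscript*

**Abstract**

The USA algorithm of Crépey, Fort, Gobet and Stazhynski computes the chaos expansion of a zero of a mean field that depends on an uncertain parameter. Its convergence theorem allows a compact set of solutions, but when the law of the parameter has no atoms, such a set is a single point. We ask whether the algorithm selects a solution when there really are several, as happens for quantiles. For Fourier and Jacobi bases, the answer depends on one property of the design: the number of coefficients must double whenever the sum of the step sizes is multiplied by a fixed constant. This condition is necessary and sufficient for almost sure norm convergence on all scalar monotone problems that have one sufficiently regular solution. In every dimension $q\ge2$, it is also necessary and sufficient for convergence on all convex problems with a unique, sufficiently regular minimizer. No projection, strong convexity or continuity of the mean field is required. With multiple zeros in dimension two, no design guarantees convergence.

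KEYWORDS: stochastic approximation, chaos expansion, uncertainty quantification, multiple zeros, strong convergence, quantiles.

MSC 2020: 62L20, 41A17, 60F15, 90C15, 90C25.

## 1 Introduction

Consider a family of stochastic approximation (SA) problems
$$h(z,\theta):=\int H(z,v,\theta)\,\mu(\theta,\mathrm dv)=0,\qquad z\in\mathbb R^q,\tag{1.1}$$
indexed by an uncertain parameter $\theta$ with law $\nu$. The USA algorithm of [CFGS17] solves them in a single run. At iteration $k$, it makes an SA step of size $\gamma_k$ on the coefficients of index at most $m_k$ of a function $\phi^k\in L^2(\nu)$.

Theorem 1 of [CFGS17] gives almost sure convergence of $\phi^k$ when the set of solutions is compact, provided that a quadratic coercivity condition holds or the iterates are projected on a boundedly compact set. Compactness replaces uniqueness there in order to include quantiles and average quantiles [CFGS17, Remark 3.1]. However, two solutions can be glued along any measurable set of parameters. For atomless $\nu$, compactness therefore forces uniqueness (Proposition 1).

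This leaves a basic question. *If (1.1) has an interval of solutions for each $\theta$, does the algorithm choose one?*

For fixed $\theta$, convergence of SA rests on the fact that the distance to a solution is almost nonincreasing. For the USA algorithm, this is known only after integration in $\theta$, because truncating the expansion couples different parameters. We determine exactly when the pointwise property survives truncation.

### 1.1 Literature Background

**SA with Chaos Expansions.** The closest work is [CFGS17]. McMeel and Parpas obtain rates in norm for strongly convex problems [MP21], and rates in objective value for a restarted subgradient method on convex problems [MP22]. Dong, Grigas and Gupta [DGG24] treat strongly convex problems in a fixed basis. None of these results gives norm convergence of the iterates for a merely convex problem.

**Convex Minimization in Hilbert Spaces.** Gradient flows of convex functions with minimizers converge weakly [Bru75], and norm convergence can fail [Bai78]. See [Hun04] for the same failure with alternating projections. For stochastic gradients, [GP19] proves weak convergence under convexity and norm convergence under strong convexity. Weak convergence is insufficient for uncertainty quantification, since it controls neither the law nor the variance of $\phi^k(\theta)$.

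**Earlier Ideas Used Here.** Section 4.1 is the Robbins–Siegmund argument of [CFGS17]. The summability of objective values that it yields is standard, see [SW23]. We combine it with truncated test functions, as in Stampacchia's method, and with the polynomial inequalities of [MT00].

Our counterexamples use the principle of [Bai78, Hun04] that many small projections can rotate a vector with little loss of length. They also use the realization of self-contracted curves by convex gradient flows [MP91, DCL19] and, in one case, a Riesz product.

### 1.2 Contributions and Outline of the Paper

We introduce a doubling condition (D) on $(\gamma_k,m_k)$. It holds for all the power-law designs of [CFGS17]. For convex problems, we prove the following.

| | (D) holds | (D) fails |
|---|---|---|
| $q=1$, multiple zeros allowed | norm convergence | the mean can oscillate |
| $q\ge2$, unique zero | norm convergence | the variance can stay wrong |
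| $q\ge2$, multiple zeros allowed | the mean can oscillate | the mean can oscillate |

In particular, we obtain convergence for quantiles and average quantiles without assuming that the quantile is unique or that the loss has no atoms.

Section 2 describes the setting and Section 3 states the results. Sections 4 and 5 contain the proofs. Two lemmas on polynomials are deferred to the appendices.

## 2 Problem Formulation and Algorithm

### 2.1 Chaos Expansion Setup

Let $\nu=\nu_1\otimes\dots\otimes\nu_d$ be a law on $\Theta$. Each factor is one of the following:

- the uniform law on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with the Fourier basis;
- a law on $[-1,1]$ with density proportional to $(1-\theta)^\alpha(1+\theta)^\beta$, where $\alpha,\beta>-1$, with the Jacobi polynomials.

The orthonormal tensor basis $B_0=1,B_1,\dots$ is listed by nondecreasing total degree. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\nu)$, for scalar or vector functions.

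Let $\mathcal P_n$ be the space of polynomials of total degree at most $n$, trigonometric in the periodic variables. Let $\mathcal E_m$ be the span of $B_0,\dots,B_m$, let $P_m$ be the orthogonal projection on $\mathcal E_m$, and set $Q_m:=\sup_\theta\sum_{i\le m}B_i(\theta)^2$.

The substitution $\theta_l=\cos x_l$ in the Jacobi variables, and $\theta_l=x_l$ in the others, identifies functions on $\Theta$ with functions on $\mathbb T^d$ that are even in each Jacobi variable. Polynomials become trigonometric polynomials of the same degree, and $\nu$ becomes $\prod_lW_l(x_l)\,\mathrm dx_l$. Translations and convolutions are taken on $\mathbb T^d$, and $\|\cdot\|$ also denotes the weighted norm there.

### 2.2 The USA Algorithm

Start from a deterministic $\phi^0\in\mathcal E_{m_1}$. Given i.i.d. samples $(\theta_k^s,V_k^s)$ with law $\nu(\mathrm d\theta)\mu(\theta,\mathrm dv)$, the unprojected algorithm of [CFGS17] is
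$$\phi^k=\phi^{k-1}-\gamma_k\widehat H^k,\qquad \widehat H^k:=\frac1{M_k}\sum_{s=1}^{M_k}\sum_{i=0}^{m_k}H\big(\phi^{k-1}(\theta_k^s),V_k^s,\theta_k^s\big)B_i(\theta_k^s)\,B_i .$$
Write $\phi^k=\sum_iu_i^kB_i$. The estimated mean is $u_0^k$ and the estimated total variance is $\sum_{i\ge1}|u_i^k|^2$. If $n_k$ denotes the degree of $B_{m_k}$, then
$$\mathcal P_{n_k-1}\subset\mathcal E_{m_k}\subset\mathcal P_{n_k},\qquad m_k\asymp n_k^d.\tag{2.1}$$
We abbreviate $h(\phi(\cdot),\cdot)$ to $h(\phi)$, and similarly for other functions of $(z,\theta)$.

### 2.3 The Solution Set

Let $Z(\theta)\subset\mathbb R^q$ be the set of solutions for the parameter $\theta$, and let
$$\mathcal S:=\{\phi\in L^2(\nu):\ \phi(\theta)\in Z(\theta)\ \ \nu\text{-a.e.}\}.$$
The following is a standard property of sets that are stable under gluing.

**Proposition 1.** *If $\mathcal S$ is compact, it has at most one element.*

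*Proof.* Let $\phi\ne\phi'$ be in $\mathcal S$. The measure $\lambda=|\phi-\phi'|^2\nu$ is finite and atomless. Repeated halving gives sets $A_l$ with $\lambda(A_l\triangle A_{l'})=\lambda(\Theta)/2$ for $l\neq l'$. The functions $\phi1_{A_l}+\phi'1_{A_l^c}$ belong to $\mathcal S$ and are at mutual distance $\|\phi-\phi'\|/\sqrt2$. □

## 3 When the USA Algorithm Selects a Limit

### 3.1 Assumptions

**A1.** *The design is deterministic. The $m_k$ and $M_k$ are positive integers, $m_k$ is nondecreasing and unbounded, $\gamma_k>0$, and*
$$\sum_k\gamma_k=\infty,\qquad \Sigma:=\sum_k\gamma_k^2\big(1+Q_{m_k}/M_k\big)<\infty .$$

**A2.** *$\int|H(z,v,\theta)|^2\mu(\theta,\mathrm dv)\le C_H(1+|z|^2)$ for all $z$ and $\theta$.*

**A3.** *There is a measurable function $L$ such that each $L(\cdot,\theta):\mathbb R^q\to\mathbb R$ is convex with minimum $0$, and $h(z,\theta)$ is a subgradient of $L(\cdot,\theta)$ at $z$.*

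We take $Z(\theta):=\operatorname{argmin}L(\cdot,\theta)$, which is the zero set of $h(\cdot,\theta)$ when this function is continuous. For $q=1$, convexity amounts to $h(\cdot,\theta)$ being nondecreasing. Set $F(\phi):=\int L(\phi)\,\mathrm d\nu$.

**A4.** *There is some $\phi^\star\in\mathcal S$ with $\sum_k\gamma_kF(P_{m_k}\phi^\star)<\infty$.*

**Remark 3.1.** By A2 and A3, $F$ is finite and
$$|F(\phi)-F(\psi)|\le C(1+\|\phi\|+\|\psi\|)\,\|\phi-\psi\|.\tag{3.1}$$
Hence A4 holds if $\sum_k\gamma_k\|\phi^\star-P_{m_k}\phi^\star\|<\infty$. Since $2\gamma y\le\gamma^{1+\kappa}+\gamma^{1-\kappa}y^2$, this follows from the conditions H2 of [CFGS17], imposed on one solution only. The limit of the algorithm need not be that solution.

### 3.2 Doubling Condition

Let $t_k:=\gamma_1+\dots+\gamma_k$ and $t_0:=0$.

**(D)** *There is $\Lambda>1$ such that, for $k,l\ge1$, $t_l\ge\Lambda t_k$ implies $m_l\ge2m_k$.*

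**Example 1.** If $\gamma_k$ is nonincreasing, then $t_l\ge\Lambda t_k$ implies $l\ge\Lambda k$. Thus $m_k=\lfloor k^b\rfloor+1$ satisfies (D) for every $b>0$. The choice $m_k=\lceil\log^b(k+1)\rceil$, natural for analytic solutions, satisfies (D) for $\gamma_k=1/k$ but not for $\gamma_k=k^{-a}$ with $a<1$. A rapidly growing $m_k$ also violates (D) if it has long enough plateaus.

### 3.3 Main Results

**Theorem 1.** *Assume A1 to A4 and (D).*

***Pointwise stability.*** *Almost surely, the functions $\theta\mapsto|\phi^k(\theta)-\phi^\star(\theta)|$ converge in $L^2(\nu)$.*

***Convergence.*** *If $q=1$, or if $Z(\theta)$ is a singleton for almost every $\theta$, there is an $\mathcal S$-valued random variable $\phi^\infty$ such that*
$$\|\phi^k-\phi^\infty\|\to0\ \text{ a.s.},\qquad \mathbb E\|\phi^k-\phi^\infty\|^p\to0\ \text{ for }0<p<2 .$$

**Theorem 2.** *Assume A1 and let $\varepsilon_0>0$. In each case below, there are a constant $\phi^0$ and a problem satisfying A2 to A4, with $\phi^\star=0$, $|H|\le1$ and $h$ uniformly Lipschitz in $z$, for which the stated behavior has probability at least $1-\varepsilon_0$.*

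*(a) If (D) fails: $q=1$, $H(z,v,\theta)=1_{v\le z}-\frac12$, and $u_0^k$ does not converge.*

*(b) If (D) fails: $q=2$, $Z(\theta)=\{0\}$ for every $\theta$, and $\limsup_k\sum_{i\ge1}|u_i^k|^2\ge1$.*

*(c) For any design: $q=2$, and $u_0^k$ does not converge.*

Case (a) is the computation of a median. Cases (b) and (c) extend to $q>2$ by adding components $H_l=\tanh z_l$, started at zero. This gives the following characterization.

**Corollary 1.** *Assume A1 and fix $q_0\ge2$. The following are equivalent.*

1. *Condition (D) holds.*
2. *For every $\phi^0$ and every problem satisfying A2 to A4 with $q=1$, $\phi^k$ converges in norm to a solution almost surely.*
3. *The same holds for every problem satisfying A2 to A4 with $q=q_0$ and singleton sets $Z(\theta)$.*

We return to the motivating example. Let $V$ be real, with $\sup_\theta\int v^2\mu(\theta,\mathrm dv)<\infty$, and fix $\tau\in(0,1)$. The function
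$$\ell(z,\theta):=z+\frac1{1-\tau}\int(v-z)^+\mu(\theta,\mathrm dv)$$
is minimized exactly at the $\tau$-quantiles, and its minimum is $\mathrm{CVaR}_\tau(\theta)$ [RU02]. Following [BFP09], take
$$H(z,v,\theta)=\Big(1_{v\le z_1}-\tau,\ \ z_2-z_1-\frac{(v-z_1)^+}{1-\tau}\Big).$$

**Corollary 2.** *Assume A1 and (D). Suppose that some measurable choice $\phi^\star$ of $\tau$-quantiles satisfies $\sum_k\gamma_k\|\phi^\star-P_{m_k}\phi^\star\|<\infty$. Then, almost surely and in $L^2(\nu)$, $\phi_1^k$ converges to a measurable choice of $\tau$-quantiles and $\phi_2^k$ converges to $\mathrm{CVaR}_\tau$.*

**Remark 3.2.** We do not decide whether (D) is necessary for the smaller class of scalar problems with a unique zero. Theorem 1 does not address the nonconvex fields allowed in [CFGS17]. The examples of Theorem 2 are only Borel in $\theta$.

## 4 Proof of Theorem 1

We would like to test the recursion against $\chi\,(\phi^k-\phi^\star)$, where $\chi$ localizes the set on which the error has grown. This function does not lie in $\mathcal E_{m_k}$. Under (D), we can use an earlier iterate of lower degree, which leaves room for a polynomial approximation of $\chi$. The resulting errors are products of square-summable sequences.

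We repeatedly use the following consequence of optional stopping. If $X_j,\xi_j\ge0$ are integrable and adapted to $(\mathcal G_j)$, $X_i=0$, and $\mathbb E[X_{j+1}|\mathcal G_j]\le X_j+\xi_j$ for $j\ge i$, then
$$\mathbb P\Big(\sup_{j\ge i}X_j>\varepsilon\Big)\le\varepsilon^{-1}\sum_{j\ge i}\mathbb E\xi_j .\tag{4.1}$$

### 4.1 Stability

Let $\mathcal F_k$ be generated by the samples of the first $k$ iterations. We have $\widehat H^k=P_{m_k}h(\phi^{k-1})+\eta^k$, where $\mathbb E[\eta^k|\mathcal F_{k-1}]=0$ and
$$\mathbb E\big[\|\eta^k\|^2\big|\mathcal F_{k-1}\big]\le\frac{Q_{m_k}}{M_k}\iint|H(\phi^{k-1}(\theta),v,\theta)|^2\mu(\theta,\mathrm dv)\nu(\mathrm d\theta).\tag{4.2}$$
Hence
$$e_k:=\gamma_k^2\,\mathbb E\big[\|\widehat H^k\|^2\big|\mathcal F_{k-1}\big]\le C_H\gamma_k^2\big(1+Q_{m_k}/M_k\big)\big(1+\|\phi^{k-1}\|^2\big).$$
For any square-integrable, $\mathcal F_{k-1}$-measurable $\psi$ with values in $\mathcal E_{m_k}$, A3 gives
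$$\mathbb E\big[\|\phi^k-\psi\|^2\big|\mathcal F_{k-1}\big]\le\|\phi^{k-1}-\psi\|^2+2\gamma_k\big(F(\psi)-F(\phi^{k-1})\big)+e_k.\tag{4.3}$$

Take $\psi=P_{m_k}\phi^\star$. By Pythagoras' theorem, $\psi$ can be replaced by $\phi^\star$ in both norms. By A1, A4 and the almost supermartingale lemma [RS71], $\|\phi^k-\phi^\star\|$ has a finite limit almost surely. Taking expectations and summing, we also get
$$\sup_k\mathbb E\|\phi^k\|^2<\infty,\qquad\sum_k\mathbb Ee_k<\infty,\qquad\sum_{k\ge0}\gamma_{k+1}c_k<\infty,\tag{4.4}$$
where $c_k:=\mathbb EF(\phi^k)+F(P_{m_{k+1}}\phi^\star)$.

### 4.2 A Geometric Subsequence

Let $\Gamma$ be the integer of Lemma 6 in Appendix A. By (2.1) and iteration of (D), we can choose $\Lambda\geq2$ such that $t_l\ge\Lambda t_k$ implies $n_l\ge(\Gamma+2)n_k$. The iteration is possible because $t_{k+1}/t_k$ is bounded.

Set $T_j:=4(2\Lambda)^j\sup_k\gamma_k$ for $j\ge0$. Among the indices $k$ with $T_j/2<t_{k+1}\le T_j$, let $k_j$ minimize $c_k$. The weights $\gamma_{k+1}$ of these indices add up to at least $T_j/4$, so
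$$\sum_jT_jc_{k_j}<\infty .\tag{4.5}$$
Put $N_j:=n_{k_j+1}$, $\mathcal E^j:=\mathcal E_{m_{k_j+1}}$ and $\mathcal G_j:=\mathcal F_{k_j}$. Then
$$N_j\ge(\Gamma+2)N_{j-1},\qquad\mathcal P_{(\Gamma+1)N_{j-1}}\subset\mathcal E^j\subset\mathcal P_{N_j}.\tag{4.6}$$

Let $\phi_j^\star$ be the projection of $\phi^\star$ on $\mathcal E^j$. Define
$$f_j:=\phi^{k_j},\qquad y_j:=f_j-\phi_j^\star,\qquad d_j:=f_j-f_{j-1},\qquad\delta_j:=y_j-y_{j-1},$$
with $\delta_0:=y_0$. Let $\bar e_j:=\mathbb E[\sum_{k_j<k\le k_{j+1}}e_k|\mathcal G_j]$. For square-integrable, $\mathcal G_j$-measurable $\psi\in\mathcal E^j$, summing (4.3) over this block gives
$$\mathbb E\big[\|d_{j+1}\|^2+2\langle d_{j+1},f_j-\psi\rangle\big|\mathcal G_j\big]\le2T_{j+1}F(\psi)+\bar e_j .\tag{4.7}$$

**Lemma 1.** *We have $\sum_{j\ge1}\mathbb E(\|d_j\|^2+\|\delta_j\|^2)<\infty$. Moreover, $\max_{k_j\le k\le k_{j+1}}\|\phi^k-f_j\|\to0$ almost surely.*

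*Proof.* For $d_j$, take $\psi=f_j$ in (4.7) and use (4.4) and (4.5). The bound for $\delta_j$ follows because the increments $\phi^\star_j-\phi^\star_{j-1}$ are orthogonal components of $\phi^\star$. For the last claim, apply (4.1) to (4.3) on each block, with $\psi=f_j$, and use the Borel–Cantelli lemma. □

**Lemma 2.** *There are $\mathcal G_j$-measurable $\rho_j\ge0$ with $\sum_j\mathbb E\rho_j<\infty$ such that, for $j\ge1$ and every $\mathcal G_j$-measurable scalar polynomial $\tilde\chi\in\mathcal P_{\Gamma N_{j-1}}$ with $0\le\tilde\chi\le1$,*
$$\mathbb E\big[\langle\delta_{j+1},\tilde\chi\,y_{j-1}\rangle\big|\mathcal G_j\big]\le\rho_j .$$

*Proof.* By (4.6), $\psi:=(1-\tilde\chi)f_{j-1}+\tilde\chi\phi_{j-1}^\star$ belongs to $\mathcal E^j$. Convexity at each $\theta$, together with $L\ge0$, gives
$$F(\psi)\le F(f_{j-1})+F(\phi^\star_{j-1}).$$
We have $f_j-\psi=d_j+\tilde\chi y_{j-1}$ and $\|d_{j+1}\|^2+2\langle d_{j+1},d_j\rangle\ge-\|d_j\|^2$. Therefore (4.7) yields
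$$2\,\mathbb E\big[\langle d_{j+1},\tilde\chi y_{j-1}\rangle\big|\mathcal G_j\big]\le\|d_j\|^2+2T_{j+1}\big(F(f_{j-1})+F(\phi^\star_{j-1})\big)+\bar e_j=:2\rho_j .$$
The expectations are summable by Lemma 1, (4.4) and (4.5). Finally, $d_{j+1}-\delta_{j+1}$ is orthogonal to $\mathcal E^j$, which contains $\tilde\chi y_{j-1}$. □

### 4.3 Pointwise Control of the Error

For $a\in\mathbb R^q$, let $\mathcal B(a)$ be the closed ball with center $0$ and radius $|a|$. When $q=1$, take instead the segment joining $0$ to $a$. Let
$$S(z,a):=z-\operatorname{proj}_{\mathcal B(a)}z .$$
In both cases, $S$ is the gradient in $z$ of $\frac12|S|^2$ and is 1-Lipschitz in each argument. Also $S(z,a)=\chi(z,a)z$ for a Borel function $\chi$ with values in $[0,1]$. Consequently,
$$|\chi(z,a)-\chi(z',a')|\,|z|\le|S(z,a)-S(z',a')|+|z-z'|\le2|z-z'|+|a-a'|.\tag{4.8}$$

**Lemma 3.** *$\sup_{j\ge i}\|S(y_j,y_i)\|\to0$ in probability as $i\to\infty$.*

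*Proof.* Fix $i\ge1$ and set $X_j:=\frac12\|S(y_j,y_i)\|^2$. Then $X_i=0$ and
$$X_{j+1}\le X_j+\langle\delta_{j+1},S(y_j,y_i)\rangle+\tfrac12\|\delta_{j+1}\|^2.\tag{4.9}$$
Let $\sigma_j:=\sum_{l\le j}2^{l-j}\|\delta_l\|$. Lemma 1 and Young's convolution inequality give $\sum_j\mathbb E\sigma_j^2<\infty$.

Let $j>i$ and $N=N_{j-1}$. With the notation of Lemma 6, put
$$\tilde\chi:=J_N*\chi(y_{j-1},y_i).$$
This polynomial is admissible in Lemma 2. Apply (4.8) to the values of $(y_{j-1},y_i)$ at $x$ and at $x+s$, and use Minkowski's inequality. We obtain
$$\|S(y_j,y_i)-\tilde\chi y_{j-1}\|\le\|\delta_j\|+2\omega_N(y_{j-1})+\omega_N(y_i).$$
Both $y_{j-1}$ and $y_i$ are sums of terms $\delta_l\in\mathcal P_{N_l}$ with $l\le j-1$. By Lemma 6 and (4.6), the right side is at most $C\sigma_j$, where $C$ depends only on $\nu$.

Inserting this in (4.9) and using Lemma 2, we find $\mathbb E[X_{j+1}|\mathcal G_j]\le X_j+\xi_j$, with
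$$\xi_j:=\rho_j+\mathbb E\big[C\sigma_j\|\delta_{j+1}\|+\tfrac12\|\delta_{j+1}\|^2\,\big|\,\mathcal G_j\big].$$
This inequality also holds for $j=i$, because $S(y_i,y_i)=0$. The $\xi_j$ do not depend on $i$, and $\sum_j\mathbb E\xi_j<\infty$. The claim follows from (4.1). □

### 4.4 Proof of the Convergence

By Lemma 3, $\sup_{j\ge i}\|S(y_j,y_i)\|\to0$ almost surely along some deterministic sequence of indices $i$. For such $i$ and for $j\ge i$, let $w:=y_j-S(y_j,y_i)$. Since $|w|\le|y_i|$ pointwise,
$$\big\||y_i|-|w|\big\|^2\le\|y_i\|^2-\|w\|^2 .$$
The right side tends to zero uniformly in $j\ge i$, because $\|y_j\|$ converges by Section 4.1 and $\sup_{j\geq i}\|w-y_j\|\to0$. Hence $(|y_j|)$ is almost surely Cauchy in $L^2(\nu)$. Lemma 1 and $\phi_j^\star\to\phi^\star$ give the first assertion of Theorem 1.

By (4.5), $F(f_j)\to0$ almost surely. We distinguish two cases.

*First case: $q=1$.* Here $w$ lies between $0$ and $y_i$, so $|y_i-w|=|y_i|-|w|$. Thus $(y_j)$ itself is Cauchy. By Lemma 1, $\phi^k$ converges to some $\phi^\infty$. By (3.1), $F(\phi^\infty)=0$, that is, $\phi^\infty\in\mathcal S$.

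*Second case: unique minimizers.* For almost every realization, $L(f_j)\to0$ $\nu$-a.e. along a subsequence. A minimizing sequence of a finite convex function on $\mathbb R^q$ with a unique minimizer converges to that minimizer. Hence $f_j\to\phi^\star$ $\nu$-a.e. along this subsequence, and the limit of $|\phi^k-\phi^\star|$ is zero.

In both cases, (4.4) and Fatou's lemma bound $\mathbb E\|\phi^k-\phi^\infty\|^2$ uniformly in $k$. Convergence of the moments of order $p<2$ follows by uniform integrability. □

### 4.5 Proof of Corollary 2

The first component is autonomous. Theorem 1 applies to it with $L=(1-\tau)(\ell-\mathrm{CVaR}_\tau)$. Since $\ell$ is uniformly Lipschitz in $z$, $g^k:=P_{m_k}\ell(\phi_1^{k-1})$ converges to $\mathrm{CVaR}_\tau$ almost surely and is bounded in mean square.

The second component satisfies
$$\phi_2^k=(1-\gamma_k)\phi_2^{k-1}+\gamma_kg^k-\gamma_k\eta_2^k .$$
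Let $a_k:=\mathbb E\|\phi_2^k\|^2$. Once $\gamma_k\le1$, (4.2) gives
$$a_k\le(1-\gamma_k)a_{k-1}+C\gamma_k+C\gamma_k^2\frac{Q_{m_k}}{M_k}(1+a_{k-1}).$$
So $a_k$ is bounded, and the martingale series $\sum_k\gamma_k\eta_2^k$ converges almost surely. Let $R_k:=\sum_{l>k}\gamma_l\eta_2^l$. Then
$$\phi_2^k-R_k=(1-\gamma_k)(\phi_2^{k-1}-R_{k-1})+\gamma_k(g^k-R_{k-1}).$$
Since $R_k\to0$ and $\sum_k\gamma_k=\infty$, we conclude that $\phi_2^k\to\mathrm{CVaR}_\tau$. □

## 5 Proof of Theorem 2

The construction proceeds in stages. At each stage, a weak field, carried by a small periodic set of parameters, multiplies the iterate by a prescribed profile. When the degree has become large enough, we make the iterate small on that set. This costs little in norm and switches the field off.

All functions in this section are even functions of $x=x_1$. We set $\mathbb K=\mathbb R$ in case (a), and $\mathbb K=\mathbb C\simeq\mathbb R^2$ in cases (b) and (c). A dot denotes the real scalar product. The three profiles are
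$$\text{(a) }\hat g=-1,\qquad\text{(b) }\hat g=1+(\mathrm i-1)\frac{1+2\cos x}{3},\qquad\text{(c) }\hat g=\mathrm i .$$
Let $\|\cdot\|_{\mathbb T}$ be the $L^2$ norm for the uniform law on $\mathbb T$. Each profile has no zeros and satisfies $\|\hat g\|_{\mathbb T}=1$. In case (b), $|\hat g|$ is not constant, so we can fix $\rho<1$ larger than its mean.

Let $\mathcal C_n$ be the space of $\mathbb K$-valued cosine polynomials of degree at most $n$. The orthogonal projection on $\mathcal C_n$ for $\|\cdot\|_{\mathbb T}$ is
$$\Pi_na=\frac1\pi\int_0^\pi K_n(\cdot,y)a(y)\,\mathrm dy,\qquad K_n(x,y)=1+2\sum_{l=1}^n\cos lx\cos ly .$$
We write $a^{[N]}(x):=a(Nx)$.

A *field* is a bounded Borel map $A:\mathbb K\times\mathbb T\to\mathbb K$, even in $x$, such that:

- each $A(\cdot,x)$ is the gradient of a convex function;
- $A$ is Lipschitz in $z$, uniformly in $x$;
- for some $\beta>0$, $A(z,x)=0$ whenever $|z|\le\beta$.

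It is *carried by* $I$ if it vanishes for $x\notin I$.

### 5.1 A Problem of Fixed Degree

**Lemma 4.** *There is a constant $C_*\ge\sup|\hat g|$ with the following property. For every $\varepsilon>0$, there are an integer $n$ (equal to $0$ in case (c)), a Lipschitz path $(G_u)_{0\le u\le1}$ in $\mathcal C_n$, and a field $A$ carried by a closed symmetric set $I$ of length at most $\varepsilon$, such that*
$$G_0=1,\qquad\|G_1-\hat g\|_{\mathbb T}\le\varepsilon,\qquad|G_u|\le C_*,\qquad A(G_1)=0,$$
$$\int_0^1\|\dot G_u+\Pi_nA(G_u)\|_{\mathbb T}\,\mathrm du\le\varepsilon.\tag{5.1}$$

*Proof.* **Step 1: an arc.** For small $\eta>0$, we construct a smooth arc $(g_s)_{s_-\le s\le s_+}$ in some $\mathcal C_n$. It is bounded by an absolute constant, and its endpoints tend to $1$ and $\hat g$ in $\|\cdot\|_{\mathbb T}$ as $\eta\to0$. Moreover,
$$\dot g_s=-c_se_sK_n(\cdot,x_s),\qquad b_s:=e_s\cdot g_s(x_s)>0,\qquad e_s\cdot g_{s'}(x_s)<b_s\ \text{ for }s'>s,\tag{5.2}$$
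with points $x_s$, unit vectors $e_s\in\mathbb K$, and $\inf_sc_s>0$.

In cases (b) and (c), take $n=1$ and $n=0$ respectively. For $0\le s\le\pi/2$, set
$$\zeta_s:=\exp((\mathrm i-\eta)s),\qquad g_s:=1+(\zeta_s-1)\frac{K_n(\cdot,0)}{K_n(0,0)},\qquad x_s:=0,\qquad e_s:=-\frac{\dot\zeta_s}{|\dot\zeta_s|}.$$
Then $b_s>0$ because $|\zeta_s|$ has negative derivative. The last condition of (5.2) holds because the tangent $\dot\zeta_s$ turns by only $\pi/2$.

In case (a), take $x_s=s$ and $e_s=1$, and set
$$g_s:=1-\frac{2-\eta}\pi\int_0^sK_n(\cdot,y)\,\mathrm dy,\qquad\eta\le s\le\pi-\eta .$$
This is $\Pi_n(1-(2-\eta)1_{[-s,s]})$, so its endpoints are within $O(\sqrt\eta)$ of $1$ and $-1$, uniformly in $n$. With $E_n(y):=y/2+\sum_{l=1}^n\sin(ly)/l$, we have
$$g_s(x)=1-\frac{2-\eta}{\pi}\big(E_n(s-x)+E_n(s+x)\big).$$
The functions $E_n$ are uniformly bounded on $[-2\pi,2\pi]$, which bounds $g_s$. On $[2\eta,2\pi-2\eta]$, we have $|E_n'|\le C_\eta$ and $|E_n-\pi/2|\le C_\eta/n$. In particular, $b_s\to\eta/2$ uniformly as $n\to\infty$.

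Next, $E_n'(y)=\sin((n+\frac12)y)/(2\sin(y/2))$, and $1/(2\sin(y/2))-1/y$ is $C^1$ on $[0,\pi]$. Integration by parts therefore gives, on $[0,\pi]$,
$$E_n(y)=\int_0^{(n+1/2)y}\frac{\sin v}v\,\mathrm dv+O(\min(y,1/n))\ge(cn-C)\min(y,1/n),$$
with absolute constants $c,C>0$. For $s'=s+y>s$, it follows that
$$\frac{\pi}{2-\eta}\big(b_s-g_{s'}(s)\big)=E_n(y)+E_n(2s+y)-E_n(2s)\ge(cn-C'_\eta)\min(y,1/n).$$
Thus (5.2) holds for $n$ large.

**Step 2: a field that follows the arc.** Fix $\eta$ and $n$. Divide $[s_-,s_+]$ into $r$ intervals of length $\Delta$, with endpoints $s_0,\dots,s_r$. Write $g_l,c_l,e_l,x_l,b_l$ for the values at $s_l$, and set $g_{-1}:=1$.

For $l=0,\dots,r$, let $G$ move at constant speed from $g_{l-1}$ to $g_l$ during a time $\tau_l$ proportional to $\Delta^{-l}$, with $\sum_l\tau_l=1$. Define
$$A(z,x):=\sum_{l=1}^{r-1}\frac{c_l\Delta}{\tau_l}\,w_l(x)\min\Big(\frac{(e_l\cdot z-b_l)^+}{\varsigma},1\Big)e_l .$$
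Here $w_l$ is the indicator of the closed $\delta$-neighborhood of $\{\pm x_l\}$, normalized to have mean one. Since $b_l>0$, $A$ is a field. For $\delta$ small, its carrier is short, and the strict inequalities in (5.2) give $A(G_1)=0$.

Let $\delta\to0$ and then $\varsigma\to0$. The function $\Pi_nA(G_u)$ converges boundedly to
$$-\sum_{l=1}^{r-1}\frac{\Delta}{\tau_l}\,\dot g_{s_l}\,1_{\{e_l\cdot G_u(x_l)>b_l\}}.$$
Consider the interior of the $l$-th segment of the path.

- The terms of index less than $l$ vanish, by (5.2).
- The terms of index greater than $l$ contribute $O(\Delta^2)$ to the integral over this segment, by the choice of the $\tau_l$.
- If $1\le l<r$, the term of index $l$ is present for small $\Delta$, because $e_l\cdot g_{l-1}(x_l)-b_l=c_lK_n(x_l,x_l)\Delta+O(\Delta^2)>0$. It cancels $\dot G_u$ up to $O(\Delta^2/\tau_l)$.

The first and last segments have lengths $\|g_0-1\|_{\mathbb T}$ and $O(\Delta)$. Hence the limit of the integral in (5.1) is at most $\|g_0-1\|_{\mathbb T}+O(\Delta)$. It remains to choose $\eta,\Delta,\varsigma,\delta$ small, in this order. □

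### 5.2 One Stage

Set $m_0:=0$. From now on, (D) is assumed to fail in cases (a) and (b).

**Lemma 5.** *Let $K\ge0$ and $\varepsilon>0$, and let $p\in\mathcal E_{m_K}$ be a cosine polynomial without zeros. There are integers $N$ and $K'>K$, a field $\tilde h$ carried by a closed symmetric set $U$, and polynomials $\psi^k\in\mathcal E_{m_k}$, $k\ge K$, such that, with $p':=p\,\hat g^{[N]}$:*

1. *$(1+t_K)\sup|\tilde h|\le\varepsilon$, and $\tilde h$ is $\varepsilon$-Lipschitz in $z$.*
2. *$\psi^K=p$, $|\psi^k|\le C_*|p|$, and $\psi^k=\psi^{K'}$ for $k\ge K'$.*
3. *$\sum_{k>K}\|\psi^k-\psi^{k-1}+\gamma_kP_{m_k}\tilde h(\psi^{k-1})\|\le\varepsilon$.*
4. *$\|\psi^{K'}-p'\|\le\varepsilon$ and $\|p'1_U\|\le\varepsilon$.*
5. *In case (b), $\|p'\|\ge\|p\|-\varepsilon$ and $\|p'\|_{L^1(\nu)}\le\rho\|p\|_{L^1(\nu)}$.*

*Proof.* Apply Lemma 4 with a tolerance $\varepsilon'$, to be chosen small in terms of $p$ and $\varepsilon$.

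If (D) fails, there is a sequence of pairs $k'<k''$ such that
$$k'\to\infty,\qquad t_{k''}/t_{k'}\to\infty,\qquad n_{k''}/n_{k'}\to1 .$$
Indeed, otherwise there would be $\Lambda,\delta>0$ such that, for large $k$, $t_l\ge\Lambda t_k$ implies $n_l\ge(1+\delta)n_k$. Iterating and using (2.1) would give (D) for large $k$, hence for all $k$ after enlarging $\Lambda$.

In cases (a) and (b), use these pairs and put $N:=\lfloor n_{k'}/(n+\frac12)\rfloor$. In case (c), where $n=0$, use any pairs with the first two properties and put $N:=2n_{k''}$. In all cases, $N\to\infty$, $T:=t_{k''}-t_{k'}\to\infty$, and eventually
$$\mathcal P_{nN+\deg p}\subset\mathcal E_{m_k}\subset\mathcal P_{(n+3/4)N}\qquad(k'\le k\le k'').\tag{5.3}$$

Define $K':=k''$, $U:=\{x:Nx\in I\}$, $u_k:=\min((t_k-t_{k'})^+/T,1)$, and
$$\psi^k:=p\,G_{u_k}^{[N]},\qquad\tilde h(z,x):=\frac{p(x)}T\,A\Big(\frac z{p(x)},Nx\Big).$$
If $A=\nabla_z\Phi$, then $\tilde h$ is the gradient of $T^{-1}|p|^2\Phi(z/p,Nx)$. So $\tilde h$ is a field. Far enough along the sequence, $\psi^k\in\mathcal E_{m_k}$ and properties 1 and 2 hold.

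In the sum of property 3, the indices $k\le k'$ contribute $O(t_{k'}/T)\to0$. The indices $k>k''$ contribute nothing, because $A(G_1)=0$. For $k'<k\le k''$, put $a_u:=A(G_u)$. The vector inside the norm is the integral over $[u_{k-1},u_k]$ of
$$p\,(\dot G_u+\Pi_na_u)^{[N]}+\Big(P_{m_k}(p\,a_u^{[N]})-p\,(\Pi_na_u)^{[N]}\Big)+P_{m_k}\Big(p\,(a_{u_{k-1}}-a_u)^{[N]}\Big).$$
We use Lemma 7 in Appendix B, (5.3), and dominated convergence. The first term contributes at most $\|p\|\varepsilon'+o(1)$ in total, and the second contributes $o(1)$. The third contributes $O(\sup_k\gamma_k/T)$, since $u\mapsto a_u$ is Lipschitz in the uniform norm. This proves property 3.

Properties 4 and 5 follow from Lemma 7(i), for $\varepsilon'$ small and $N$ large. □

### 5.3 Joining the Stages

Fix $R\ge6$ with $4\Sigma/R^2\le\varepsilon_0$. Fix $0<c\le1/7$ with $c\sup_k\gamma_k\le1$, and let $\varepsilon_j:=c2^{-j}$ for $j\geq1$. Start from $K_1=0$ and $p_1=R$.

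Given $K_j$ and $p_j$, apply Lemma 5 with tolerance $\varepsilon_j$. This gives $\tilde h_j,U_j,K_j',\psi_j^k$ and $p_j'$. Let $\bar U_j:=U_1\cup\dots\cup U_j$. Choose $0<\beta_j\le\varepsilon_{j+1}$ such that $\tilde h_1,\dots,\tilde h_j$ vanish for $|z|\le\beta_j$.

By Weierstrass' theorem, applied to $\min(1,\operatorname{dist}(x,\bar U_j)/\delta)$ with $\delta$ small, there is a cosine polynomial $0<\chi_j\le1$ such that $p_{j+1}:=\chi_jp_j'$ satisfies
$$C_*|p_{j+1}|\le\beta_j\ \text{ on }\bar U_j,\qquad\|(p_{j+1}-p_j')1_{\bar U_j^c}\|\le\varepsilon_j.\tag{5.4}$$
On $\bar U_{j-1}$, we have $|p_j'|\le C_*|p_j|\le\varepsilon_j$. With property 4, this gives
$$\|p_{j+1}-p_j'\|\le3\varepsilon_j.\tag{5.5}$$
Choose $K_{j+1}>K_j'$ with $p_{j+1}\in\mathcal E_{m_{K_{j+1}}}$, and continue.

Set $\psi^k:=\psi_j^k$ for $K_j\le k<K_{j+1}$, and $\tilde h:=\sum_j\tilde h_j$. Then
$$\sum_{k\ge1}\|\psi^k-\psi^{k-1}+\gamma_kP_{m_k}\tilde h(\psi^{k-1})\|\le6c.\tag{5.6}$$
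To see this, we account for each $j$ separately.

- The field $\tilde h_j$ contributes at most $\varepsilon_j$ during the steps $k\le K_j$, by property 1.
- Stage $j$ has total error at most $\varepsilon_j$, by property 3.
- The jump to $p_{j+1}$ costs at most $4\varepsilon_j$, by property 4 and (5.5).
- For $k\ge K_{j+1}$, (5.4) and property 2 give $\tilde h_j(\psi^k)=0$.

We now define the problem by $h:=\tilde h+h_0$, with $h_0$ as follows.

*Case (a).* Here $|p_j|\le R$, so $|\psi^k|\le C_*R$. With $\sigma(y):=\min(cy^+,1)$, set
$$h_0(z,x):=\big(\tfrac12-\tilde h(+\infty,x)\big)\sigma(z-C_*R)-\big(\tfrac12+\tilde h(-\infty,x)\big)\sigma(-z-C_*R).$$
Then $h_0(\psi^k)=0$, and $\frac12+h(\cdot,x)$ is a Lipschitz distribution function. Let $\mu(\theta,\cdot)$ be the corresponding law and $H=1_{v\le z}-\frac12$.

*Case (b).* We have $\|p_j\|_{L^1(\nu)}\le R\rho^{j-1}$. Hence $r_j:=C_*\sum_{l\ge j}|p_l|$ decreases to zero outside a null set, on which we reset every $r_j$ to zero. Define
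$$h_0(z,x):=\sum_j\frac{\varepsilon_j}{1+t_{K_j}}\min\big((|z|-r_j(x))^+,1\big)\frac z{|z|},$$
with $h_0(0,x)=0$, and take $H=h$. Then $z\cdot h(z,x)>0$ for $z\ne0$, so the zero is unique. For $k\ge K_j$, the $j$-th term vanishes almost everywhere on $\psi^k$. Thus $h_0$ adds at most $c$ to (5.6).

*Case (c).* Take $h_0=0$ and $H=h$.

In every case, $|H|\le1$, $h(0,\cdot)=0$, and $h(\cdot,x)$ is the $2c$-Lipschitz gradient of a convex function. So A2 to A4 hold with $\phi^\star=0$. The sum (5.6), with $h$ in place of $\tilde h$, is at most $7c\le1$.

### 5.4 Return to the Stochastic Algorithm

Let $\phi^0=\bar\phi^0=R$ and $\bar\phi^k:=\bar\phi^{k-1}-\gamma_kP_{m_k}h(\bar\phi^{k-1})$.

A gradient step of size at most $2/\lambda$ on a convex function with $\lambda$-Lipschitz gradient is nonexpansive [BH77]. Hence $\phi\mapsto\phi-\gamma_kP_{m_k}h(\phi)$ is nonexpansive on $\mathcal E_{m_k}$. It follows that $\|\bar\phi^k-\psi^k\|\le1$ for all $k$. By (4.2), it also follows that
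$$\mathbb E\big[\|\phi^k-\bar\phi^k\|^2\big|\mathcal F_{k-1}\big]\le\|\phi^{k-1}-\bar\phi^{k-1}\|^2+\gamma_k^2Q_{m_k}/M_k .$$
By (4.1), with probability at least $1-4\Sigma/R^2\ge1-\varepsilon_0$,
$$\|\phi^{K_j}-p_j\|\le R/2+1\qquad\text{for all }j .$$
We work on this event.

In cases (a) and (c), (5.5) gives $\|p_j-\hat g^{\,j-1}R\|\le1$. Hence $|u_0^{K_j}-\hat g^{\,j-1}R|\le R/2+2\le R-1$. The real part of $u_0^k$ is therefore at least $1$ infinitely often and at most $-1$ infinitely often.

In case (b), property 5 and (5.5) give $\|p_j\|\ge R-1$, while the mean of $p_j$ tends to zero. Therefore
$$\liminf_j\Big(\sum_{i\ge1}|u_i^{K_j}|^2\Big)^{1/2}\ge R/2-2\ge1 .$$
This completes the proof of Theorem 2. □

## A Positive polynomial smoothing

**Lemma 6.** *There are an integer $\Gamma\geq1$, a constant $C$, and probability densities $J_N$ on $\mathbb T^d$, even in each variable, with the following properties for all $N\ge1$.*

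*(i) For Borel $\chi:\Theta\to[0,1]$, $J_N*\chi$ belongs to $\mathcal P_{\Gamma N}$ and takes values in $[0,1]$.*

*(ii) For $f\in\mathcal P_n$ with $n\le N$,*
$$\omega_N(f):=\int J_N(s)\,\|f(\cdot+s)-f\|\,\mathrm ds\le C\,\frac nN\,\|f\| .$$

*Proof.* Each weight $W=W_l$ is constant or proportional to $|\sin(x/2)|^{2\alpha+1}|\cos(x/2)|^{2\beta+1}$. It is therefore doubling: $\int_{2I}W\le C\int_IW$ for all intervals $I$.

Put $W_{(n)}(x):=n\int_{x-1/n}^{x+1/n}W$. Mastroianni and Totik [MT00] prove that, for a doubling weight and any trigonometric polynomial $f$ of degree at most $n$,
$$\int|f|^2W\asymp\int|f|^2W_{(n)},\qquad\int|f'|^2W\le Cn^2\int|f|^2W,$$
with constants independent of $f$ and $n\geq1$. Doubling also gives $W_{(n)}(x+s)\le C(1+n|s|)^{r_0}W_{(n)}(x)$ for some $r_0$.

Apply these facts in each variable. For some integer $r$, every trigonometric polynomial $f$ on $\mathbb T^d$ of degree at most $n$ satisfies
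$$\|f(\cdot+s)\|\le C(1+n|s|)^r\|f\|,\qquad\|\partial_lf\|\le Cn\|f\| .$$
Integrating the gradient along the segment from $0$ to $s$ gives
$$\|f(\cdot+s)-f\|\le Cn|s|(1+n|s|)^r\|f\| .$$

Take the Jackson kernel $J_N(s)\propto\prod_l\big(\sin(Ns_l/2)/\sin(s_l/2)\big)^{2r+4}$. Then (i) holds with $\Gamma=d(r+2)$. Each normalized factor is at most $CN(1+N|s_l|)^{-2r-4}$ on $[-\pi,\pi]$. Hence $\int J_N(s)(1+N|s|)^{r+1}\mathrm ds\le C$, which gives (ii). □

## B Projections of rapidly oscillating functions

**Lemma 7.** *Let $a$ be a bounded even Borel function on $\mathbb T$.*

*(i) For every $f=f(x_1)\in L^1(\nu)$, $\int f\,a^{[N]}\mathrm d\nu\to\big(\int f\,\mathrm d\nu\big)\big(\frac1{2\pi}\int_{\mathbb T}a\big)$ as $N\to\infty$.*

*(ii) Fix $n\ge0$ and a cosine polynomial $p$. Then*
$$\|P_m(p\,a^{[N]})-p\,(\Pi_na)^{[N]}\|\to0\qquad(N\to\infty),$$
*uniformly over all $m$ with $\mathcal P_{nN+\deg p}\subset\mathcal E_m\subset\mathcal P_{(n+3/4)N}$.*

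*Proof.* Part (i) is Fejér's lemma, applied to $fW_1\in L^1(\mathbb T)$, see [Zyg59, Chapter II].

By (i), the upper limit of the quantity in (ii) is at most $2\|p\|\,\|a\|_{\mathbb T}$. By linearity and density, it suffices to treat $a(x)=\cos lx$. For $l\le n$ the quantity is zero. For $l>n$, we must show that $P_m(p\cos lNx)\to0$.

Choose $r$ such that $\sin^{2r}x/W_1(x)$ is bounded. Its multiples by cosine polynomials are dense among the even functions of $L^2(W_1)$. Indeed, if an even $f$ is orthogonal to all of them, then $f\sin^{2r}x$ is integrable and has zero Fourier coefficients.

We may therefore replace $p$ by $g/W_1$, where $g$ is a fixed cosine polynomial. For scalar $v\in\mathcal E_m$,
$$\int\frac{g(x_1)}{W_1(x_1)}\cos(lNx_1)\,v\,\mathrm d\nu=\int_{\mathbb T}g(x)\cos(lNx)\,\bar v(x)\,\mathrm dx,$$
where $\bar v$ is the average of $v$ over the other variables. Since $\deg\bar v\le(n+3/4)N$ and $l\ge n+1$, the integral vanishes as soon as $N>4\deg g$. □

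## References

[Bai78] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis*, 28:369–376, 1978.

[BFP09] O. Bardou, N. Frikha, and G. Pagès. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods and Applications*, 15(3):173–210, 2009.

[BH77] J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel Journal of Mathematics*, 26:137–150, 1977.

[Bru75] R.E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis*, 18:15–26, 1975.

[CFGS17] S. Crépey, G. Fort, E. Gobet, and U. Stazhynski. Uncertainty quantification for stochastic approximation limits using chaos expansion. Preprint hal-01629952, 2017. Published in *SIAM/ASA Journal on Uncertainty Quantification*, 2020. Numbering refers to the preprint.

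[DCL19] E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proceedings of the American Mathematical Society*, 147, 2019.

[DGG24] Q. Dong, P. Grigas, and V. Gupta. Beyond discretization: learning the optimal solution path. Preprint, 2024.

[GP19] C. Geiersbach and G. Pflug. Projected stochastic gradients for convex constrained problems in Hilbert spaces. *SIAM Journal on Optimization*, 29, 2019. arXiv:1807.09132.

[Hun04] H. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57:35–61, 2004.

[MP91] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38:211–227, 1991.

[MP21] C. McMeel and P. Parpas. Uncertainty quantification for the gradient and accelerated gradient descent methods on strongly convex functions. arXiv:2111.02836, 2021, revised 2026.

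[MP22] C. McMeel and P. Parpas. Uncertainty quantification for subgradient descent, with applications to relaxations of discrete problems. arXiv:2207.02078, 2022.

[MT00] G. Mastroianni and V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constructive Approximation*, 16:37–71, 2000.

[RS71] H. Robbins and D. Siegmund. A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[RU02] R.T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26:1443–1471, 2002.

[SW23] J.W. Siegel and S. Wojtowytsch. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610, 2023.

[Zyg59] A. Zygmund. *Trigonometric Series*, volume I. Cambridge University Press, second edition, 1959.
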